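# Sample Complexity of Robust Kernel Classification on Separated Data: Tight Rates in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed for adversarially robust learning when some kernel classifier has zero robust loss. Bhattacharjee, Jha and Chaudhuri (2021) proved that expected robust loss $O(\sigma^2/n)$ is achievable, where $1/\sigma$ is the robust margin in the embedded space. They left lower bounds for kernels open. We determine the minimax loss, up to factors independent of $\sigma$ and $n$, for all Matérn kernels and the Gaussian kernel, in every dimension $d\ge2$ and every $\ell_p$ norm.

For a kernel of Sobolev order $s\ge 5/2$, the rate is $\sigma^{(d-1)/(s-1/2)}/n$. Rougher kernels have further regimes, in which the nearest neighbor rule is optimal. For the Gaussian kernel, the rate is $(\log\sigma/\log\log\sigma)^d/n$. Our lower bounds apply to all learning algorithms, on distributions where standard loss $O(1/n)$ is achievable. If $\sigma$ is unrestricted, then no algorithm beats random guessing in the worst case, even in the plane.

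## 1 Introduction

A classifier deployed against an adversary must label correctly every point within some distance $r$ of a test example. When the classes are far enough apart, this requirement does not conflict with accuracy. It may nevertheless take more data to satisfy.

Bhattacharjee, Jha and Chaudhuri (2021), henceforth BJC, made this precise for linear classifiers. They exhibited separated distributions with a constant margin on which the standard loss is $O(1/n)$, while the robust loss is $\Omega(d/n)$. They also showed that if a margin of $1/\sigma$ survives the attack, then an adversarially trained perceptron achieves robust loss $O(\sigma^2/n)$. This upper bound extends to kernels. They left a lower bound for kernels as an open problem, because perturbation balls are hard to describe in the embedded space.

In this work, we ask: for a given kernel on $\mathbb R^d$, how far can the bound $\sigma^2/n$ be improved? We fix the kernel, the dimension, the attack and the standard margin, and find the exact dependence on $\sigma$ and $n$.

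For lower bounds, we first observe that the gap between standard and robust learning is infinite for every universal kernel. We then quantify it. For a kernel whose space is the Sobolev space $H^s$ with $s\ge5/2$, every algorithm has robust loss $\Omega(\sigma^{(d-1)/(s-1/2)}/n)$. Here $d-1$ and $s-1/2$ are the dimension and smoothness obtained by restricting $H^s$ to a hypersurface. For smaller $s$, the curvature of the perturbation ball changes the exponent. The Gaussian kernel behaves differently: a finely pleated boundary gives $\Omega((\log\sigma/\log\log\sigma)^d/n)$, with exponent $d$ rather than $d-1$.

For upper bounds, we match all of these rates, including their logarithmic factors. The main observation is that points covered by only one training ball, taken one per ball, lie on a bounded number of Lipschitz hypersurfaces. This holds without any density or regularity assumption on the distribution. For smooth kernels, it lets us confine function fitting to a thin region. For rough kernels, we use it to show that the nearest neighbor rule is minimax optimal, although that rule never looks at the kernel.

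Our results imply that the exponent 2 of BJC can be improved for each of these kernels in each fixed dimension. However, no smaller exponent works in all dimensions: for the Laplace kernel with $d\ge4$, the optimal exponent is $2-2/d$.

### 1.1 Related Work

On the parametric side, Cullina et al. (2018) studied robust learning of halfspaces, and Montasser et al. (2019) showed that all VC classes are robustly learnable. Hanneke and Shaeiri (2026) obtained the optimal rates in terms of VC dimension. Ashtiani et al. (2023) and Bhattacharjee et al. (2023) study VC classes when the learner competes against a slightly larger radius. The classes considered here have infinite VC dimension. Our reduction from lower bounds to pairs of touching balls is the robust shattering argument of Montasser et al. (2019).

In the non-parametric setting, Wang et al. (2018) analyzed the robustness of nearest neighbors, and Bhattacharjee and Chaudhuri (2020) proved its robust consistency on separated data. Zhang et al. (2026) derive rates for the adversarial excess risk under smoothness and margin conditions on the distribution. We instead work in the realizable case, with only kernel margins assumed.

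Several of our tools are classical. Exponents proportional to $d-1$, and lower bounds built from bumps on a boundary, are familiar when boundary smoothness is *assumed* (Dudley, 1974; Mammen and Tsybakov, 1999). It is also known that a bounded union of equal balls has bounded surface area; see Jog (2021), who applies this to robust risk. We use the adaptive approximation of Birman and Solomyak (1967), the Helly argument for sampled convex programs (Calafiore and Campi, 2005), and the stable compression argument of Bousquet et al. (2020).

## 2 Preliminaries

We consider binary classification over $\mathbb R^d\times\{\pm1\}$ with $d\ge2$. Fix $p\in[1,\infty]$ and $r>0$. We write $B(x)$ for the closed $\ell_p$ ball of radius $r$ about $x$, and $|x|$ for the Euclidean norm.

### 2.1 Standard and Robust Loss

**Definition 1.** The **standard loss** and **robust loss** of a classifier $F$ on a distribution $\mathcal D$ are
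$$\mathcal L(F,\mathcal D)=\Pr_{(x,y)\sim \mathcal D}[F(x)\ne y],\qquad \mathcal L_r(F,\mathcal D)=\Pr_{(x,y)\sim \mathcal D}[\exists z\in B(x):F(z)\ne y].$$

A learning algorithm $A$ maps a sample $S$ to a classifier $A_S$. It may be randomized, and $A_S$ need not be a kernel classifier.

### 2.2 Kernel Classifiers

Let $K$ be a continuous positive definite kernel with $K(x,x)=1$, and let $H$ be its reproducing kernel Hilbert space. A kernel classifier is the sign of some $f\in H$. The Sobolev space $H^s$ has squared norm $\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$.

**Definition 2.** The kernel $K$ is **universal** if $H$ is dense in $C(X)$ for every compact $X\subset\mathbb R^d$. It is a **Sobolev kernel of order** $s>d/2$ if $H=H^s(\mathbb R^d)$ with an equivalent norm. The **Gaussian kernel** is $e^{-|x-x'|^2/2}$.

The Matérn kernel with parameter $\nu$ has order $s=\nu+d/2$ (Wendland, 2005). In particular, the Laplace kernel $e^{-|x-x'|}$ has order $(d+1)/2$. Sobolev and Gaussian kernels are universal. Changing the bandwidth is equivalent to changing $r$.

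### 2.3 Kernel $r$-separability

**Definition 3.** The family $\mathcal F_{\rho,\sigma}$ consists of the distributions $\mathcal D$ for which there are $f_0,f\in H$ such that, for all $(x,y)$ in the support of $\mathcal D$:

1. $\|f_0\|_H\le\rho$ and $yf_0(x)\ge1$.
2. $\|f\|_H\le\sigma$ and $yf(z)\ge1$ for all $z\in B(x)$.

Its **minimax robust loss** is
$$R_n(\rho,\sigma)=\inf_A\ \sup_{\mathcal D\in\mathcal F_{\rho,\sigma}}\ \mathbb E\,\mathcal L_r(A_S,\mathcal D),\qquad S\sim\mathcal D^n.$$

Thus the standard margin is at least $1/\rho$, and the $K$-robust margin of BJC is at least $1/\sigma$. As in their definitions, the two margins may be attained by different classifiers.

On this family, the kernel SVM has expected standard loss $O(\rho^2/n)$ (Vapnik, 1998). The adversarial kernel perceptron of BJC, stopped at a random time as in their proof, gives $R_n(\rho,\sigma)=O(\sigma^2/n)$.

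Throughout, constants $c,C>0$ and asymptotic notation may depend on $K,d,p,r,\rho$, but never on $\sigma$ or $n$.

## 3 Lower Bounds

We start with the setting of the BJC lower bound, in which the standard margin is constant and the robust margin is unrestricted.

**Theorem 4.** For every universal kernel there is a constant $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $n$,
$$\lim_{\sigma\to\infty}R_n(\rho,\sigma)=\tfrac12 .$$

To describe the dependence on $\sigma$, we use two exponents:
$$\beta=s-\tfrac12,\qquad a=\begin{cases}\min(p,2)&p<\infty,\\ 1&p=\infty.\end{cases}$$
The first is the smoothness of a function in $H^s$ restricted to a hyperplane. The second describes the sharpest tip of the $\ell_p$ ball.

**Definition 5.** The function $\Phi$ is given by the following table.

| Kernel | $\Phi(\sigma)$ |
|---|---|
| Sobolev, $a=1$ or $\beta\ge a$ | $\sigma^{(d-1)/\beta}$ |
| Sobolev, $1<\beta<a$ | $\sigma^{(d-1)/a}$ |
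| Sobolev, $\beta=1<a$ | $(\sigma\sqrt{\log\sigma})^{1/a}$ |
| Sobolev, $\beta<1<a$ | $\sigma^{1/(a\beta)}$ |
| Gaussian | $(\log\sigma/\log\log\sigma)^d$ |

Since $\beta>(d-1)/2$, the second row requires $d\le4$, and the third and fourth require $d=2$. We now state our main lower bound.

**Theorem 6.** Let $K$ be a Sobolev kernel or the Gaussian kernel. There are constants $\rho_0,\sigma_0,c>0$ such that, for all $\rho\ge\rho_0$, $\sigma\ge\sigma_0$ and $n\ge1$,
$$R_n(\rho,\sigma)\ge c\min\Big\{1,\frac{\Phi(\sigma)}n\Big\}.$$

Section 4 shows that every row is tight. For example, the Laplace kernel with $\ell_2$ perturbations has $\Phi=\sigma^{1/2}(\log\sigma)^{1/4}$ for $d=2$, $\Phi=\sigma$ for $d=3$, and $\Phi=\sigma^{2-2/d}$ for $d\ge4$. With $\ell_\infty$ perturbations, it has $\Phi=\sigma^{2-2/d}$ for all $d\ge2$.

### 3.1 Comparison with Bhattacharjee, Jha and Chaudhuri (2021)

For linear classifiers, robustness costs a factor of $d$, and the loss still decays as $1/n$. Theorem 4 shows that for universal kernels there is no uniform rate at all. This does not follow by applying the linear lower bound inside $H$. The embedded data is confined to the image of $\mathbb R^d$, and the image of $B(x)$ is not a ball in $H$.

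The rates also differ from what general approximation results suggest. Approximating a function of $H^s$ norm $\sigma$ to constant accuracy on a bounded domain takes order $\sigma^{d/s}$ parameters (Birman and Solomyak, 1967). Combining this with robust learning of VC classes gives the rate $\sigma^{d/s}/n$. Every Sobolev row of Definition 5 is polynomially smaller. For the Gaussian kernel, in contrast, Theorem 6 shows that approximation on the whole domain cannot be improved upon.

### 3.2 Intuition behind Theorem 6

Place $m$ contact points on a hyperplane, at spacing $h$. At each one, a positive ball may touch from above, or a negative ball may touch from below. The distribution contains one of the two, chosen at random. Until it sees which, the learner must guess the label of the contact point. This gives loss about $m/n$, with $m\approx h^{1-d}$.

It remains to ask how small $h$ can be when $\|f\|_H\le\sigma$. For a Sobolev kernel there are two costs. Taking arbitrary signs at the contact points costs norm $h^{-\beta}$. In addition, $f$ must change sign across the gap between the positive and negative balls, which has width about $h^a$. The larger cost determines the row of the table.

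For the Gaussian kernel, norm $\sigma$ buys polynomials of degree $k\approx\log\sigma/\log\log\sigma$. On a hyperplane these have only about $k^{d-1}$ degrees of freedom. We instead put the contact points on the graph of a Chebyshev polynomial, which passes within $O(1/k)$ of every point of a box. We then flatten the box by a factor of $k^{10}$, so that the balls fit against the graph. Flattening costs a factor $k^{O(k)}$ in norm, which is affordable, and it preserves about $k^d$ degrees of freedom.

The proofs of Theorems 4 and 6 are in Appendix A.

## 4 Upper Bounds

The hard distributions above are difficult only near a hypersurface. Our first algorithm uses half of its data to locate such a region for an arbitrary distribution, and the other half to fit a function there.

It uses a grid of half-open cubes of side $h$, where $h=\sigma^{-1/\beta}$ for a Sobolev kernel and $h=1$ for the Gaussian kernel. For a union $W$ of grid cubes, $\mathcal V(W)$ is a finite family of finite-dimensional function spaces on $W$, constructed in Lemma 16. For a Sobolev kernel, these are spaces of piecewise polynomials. Each space carries an arbitrary fixed inner product.

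> **Algorithm 1: Boundary-Fit**
>
> 1. **Input:** independent samples $S_1,S_2$.
> 2. For $y=\pm1$, let $\mathcal Q_y$ be the set of grid cubes that meet some $B(x)$ with $(x,y)\in S_1$.
> 3. Let $W$ be the union of the cubes in $\mathcal Q_+\cap\mathcal Q_-$.
> 4. Choose $V\in\mathcal V(W)$ containing a function $g$ with $yg\ge1$ on $B(x)\cap W$ for all $(x,y)\in S_2$. Let $g_V$ be the minimum norm such function.
> 5. **Return** the classifier equal to $\operatorname{sign}g_V$ on $W$, to $y$ on the other cubes of $\mathcal Q_y$, and to $+1$ elsewhere.

**Theorem 7.** Let $\sigma\ge\sigma_0$ and $\mathcal D\in\mathcal F_{\rho,\sigma}$. With $n$ samples in total, Algorithm 1 has expected robust loss

1. $O(\sigma^{(d-1)/\beta}/n)$ for a Sobolev kernel;
2. $O((\log\sigma/\log\log\sigma)^d/n)$ for the Gaussian kernel.

This matches the first and last rows of Definition 5. The proof is in Appendix B.

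### 4.1 Nearest Neighbors for Rough Kernels

The other three rows are attained by the $\ell_p$ nearest neighbor rule, with ties broken toward $+1$.

**Theorem 8.** Let $K$ be a Sobolev kernel with $a>1$ and $\beta<a$. For $\sigma\ge\sigma_0$ and $\mathcal D\in\mathcal F_{\rho,\sigma}$, the nearest neighbor rule has expected robust loss $O(\Phi(\sigma)/n)$.

Functions in these spaces need not be Lipschitz, so the gap between the two classes can be much narrower in some places than in others. We treat all gap widths at once. Each leave-one-out error at a gap of width $t$ forces $f$ to be steep over a disc of radius about $t^{1/a}$, and we charge the error to the Sobolev norm of $f$ over that disc. The proof is in Appendix C.

Together, Theorems 6, 7 and 8 give the following.

**Corollary 9.** For Sobolev and Gaussian kernels, with $\rho\ge\rho_0$ and $\sigma\ge\sigma_0$,
$$R_n(\rho,\sigma)=\Theta\big(\min\{1,\Phi(\sigma)/n\}\big).$$
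Hence, for $\epsilon$ below a constant, $\Theta(\Phi(\sigma)/\epsilon)$ samples are necessary and sufficient for expected robust loss $\epsilon$.

We have not determined how the constants depend on $d$, $r$ and $\rho$. Also, for Sobolev kernels, Algorithm 1 searches over exponentially many spaces. Whether the maximum robust margin kernel classifier attains the same rates remains open.

## A Proofs of Theorems 4 and 6

In Section A.1, we reduce both theorems to the construction of contact points. In Sections A.2, A.3 and A.4, we construct these points for universal, Sobolev and Gaussian kernels respectively.

### A.1 Contact Points

We first orient the ball so that its sharpest tip points down.

**Lemma 10.** There are $v\in B(0)\setminus\{0\}$ and $\kappa\in(0,1]$ such that every $z\in B(v)$, written as $z=u+\zeta v/|v|$ with $u\perp v$, satisfies $\zeta\ge\kappa|u|^a$.

*Proof.* If $2\le p<\infty$, let $v$ maximize the Euclidean norm on $B(0)$. Then $|z-v|\le|v|$, so $|u|^2\le|z|^2\le2|v|\zeta$.

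If $1\le p<2$, let $v=(0,\dots,0,r)$. Then
$$|u|^p\le\|u\|_p^p\le r^p-|r-\zeta|^p\le pr^{p-1}\zeta.$$

If $p=\infty$, let $v=(r,\dots,r)$. Then $z$ has nonnegative coordinates, so $\zeta=\|z\|_1/\sqrt d\ge|u|/\sqrt d$. ∎

For the rest of this appendix, we use orthonormal coordinates $z=(u,\zeta)$ whose last axis points along $v$. The Sobolev and Gaussian norms are invariant under this change of coordinates.

Universality implies $K(v,-v)<1$, so $K(v,\cdot)-K(-v,\cdot)$ is positive at $v$ and negative at $-v$. By continuity, there are $\delta\in(0,1]$ and a multiple $f_0$ of this function such that
$$yf_0(z+yv)\ge1\qquad\text{for all }|z|\le\delta,\ y=\pm1.$$
Set $\rho_0=\|f_0\|_H$. Fix $\Lambda\ge2$ so that all balls $B(z\pm v)$ with $|z|\le\delta$ lie in $[-\Lambda,\Lambda]^d$.

**Lemma 11.** Let $m\ge2$, and let $z_1,\dots,z_m$ have Euclidean norm at most $\delta$. Suppose that for every $\tau\in\{\pm1\}^m$ there is $f_\tau$ with $\|f_\tau\|_H\le\sigma$ and
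$$\tau_if_\tau\ge1\quad\text{on }B(z_i+\tau_iv),\qquad i=1,\dots,m.$$
Then, for $\rho\ge\rho_0$,
$$R_n(\rho,\sigma)\ge\tfrac12(1-1/m)^n\qquad\text{and}\qquad R_n(\rho,\sigma)\ge\tfrac1{16}\min\{1,m/n\}.$$

*Proof.* For a probability vector $\pi$, let $\mathcal D_\tau$ give mass $\pi_i$ to $(z_i+\tau_iv,\tau_i)$. Then $\mathcal D_\tau\in\mathcal F_{\rho,\sigma}$. Draw $\tau$ uniformly.

Given that index $i$ is not sampled, $\tau_i$ is independent of the learned classifier. The classifier therefore differs from $\tau_i$ at $z_i$ with probability $1/2$. Since $z_i\in B(z_i+\tau_iv)$, its expected robust loss is at least
$$\tfrac12\sum_i\pi_i(1-\pi_i)^n.$$
Uniform $\pi$ gives the first bound. For the second, take $\pi_i=\min\{1/m,1/(2n)\}$ for $i<m$, and use $(1-\pi_i)^n\ge1/2$ and $m-1\ge m/2$. ∎

### A.2 Universal Kernels

*Proof of Theorem 4.* Take any $m$ distinct points $z_i$ in the hyperplane $\zeta=0$ with $|z_i|\le\delta$. By Lemma 10, $B(z_i+v)$ meets $\{\zeta\le0\}$ only at $z_i$. By symmetry, $B(z_i-v)$ meets $\{\zeta\ge0\}$ only at $z_i$.

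Thus, for every $\tau$, the union of the chosen positive balls and the union of the chosen negative balls are disjoint compact sets. Approximating the function that equals $2$ on the first and $-2$ on the second gives a suitable $f_\tau\in H$. There are finitely many $\tau$, so Lemma 11 applies for all large $\sigma$.

Letting $m\to\infty$ shows that the limit is at least $1/2$. A random constant classifier has expected robust loss $1/2$, which gives equality. ∎

### A.3 Sobolev Kernels

For $0<t\le1$, define
$$\omega(t)=\begin{cases}t^\beta&\beta<1,\\ t\sqrt{\log(e/t)}&\beta=1,\\ t&\beta>1.\end{cases}$$
Since $\beta>1/2$, the ratio $\omega(t)/\sqrt t$ is nondecreasing. The ratio $\omega(t)/t$ is nonincreasing. Define $t_\sigma$ by $\omega(t_\sigma)=1/\sigma$. Checking the four Sobolev rows of Definition 5 gives
$$\Phi(\sigma)=\Theta(h_\sigma^{1-d}),\qquad h_\sigma=\max\{\sigma^{-1/\beta},\,t_\sigma^{1/a}\}.\tag{1}$$
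For large $\sigma$, the first term is the maximum in the first row, and the second term is the maximum in the other three.

The next lemma says that $1/\omega(t)$ is the cost of changing sign across a gap of width $t$. Part 1 will be used in Appendix C.

**Lemma 12.** Let $0<t\le1/2$.

1. Every $g\in H^s(\mathbb R)$ satisfies $|g(x)-g(x')|\le C\omega(t)\|g\|_{H^s}$ whenever $|x-x'|\le t$.
2. There is an odd function $g$ with $g\ge0$ on $[0,\infty)$, $g\ge2$ on $[t,\Lambda]$, and $\|g\|_{H^s(\mathbb R)}\le C/\omega(t)$.

*Proof.* Part 1 follows from Fourier inversion and Cauchy–Schwarz, because
$$\int_{\mathbb R}\min\{4,t^2\xi^2\}(1+\xi^2)^{-s}\,d\xi\le C\omega(t)^2.$$

For part 2, fix a smooth, odd, compactly supported $\psi$ that is nonnegative on $[0,\infty)$ and satisfies $\psi(\zeta)=\zeta$ on $[-\Lambda,\Lambda]$. Let $J=\lceil\log_2(1/t)\rceil$.

**Case 1: $\beta>1$.** Take $g=2\psi/t$.

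**Case 2: $\beta<1$.** Take $g(\zeta)=2\sum_{j=0}^J\psi(2^j\zeta)$. For each $\zeta\in[t,\Lambda]$, some $0\le j\le J$ has $1\le2^j\zeta\le\Lambda$, so $g(\zeta)\ge2$. The norm is at most $C\sum_{j\le J}2^{j\beta}\le Ct^{-\beta}$.

**Case 3: $\beta=1$.** Take $g=4\Psi/(tJ)$, where $\Psi(\zeta)=\sum_{j=0}^J2^{-j}\psi(2^j\zeta)$.

If $t\le\zeta\le\sqrt t$, then at least $J/2$ terms of $\Psi$ equal $\zeta$. If $\sqrt t\le\zeta\le\Lambda$, then the first term is $\zeta\ge\sqrt t\ge tJ/2$. In both cases $g(\zeta)\ge2$.

To bound the norm, note that
$$|\hat\Psi(\xi)|\le C\sum_{j=0}^J4^{-j}(1+2^{-j}|\xi|)^{-3}\le C(1+|\xi|)^{-2}\min\{1,2^J/|\xi|\}.$$
Hence $\|\Psi\|_{H^{3/2}}^2\le CJ$, and $\|g\|_{H^{3/2}}\le C/(t\sqrt J)$. ∎

*Proof of Theorem 6 for Sobolev kernels.* Let $h=Ah_\sigma$, for a large constant $A$. For large $\sigma$, we can choose $m=\Theta(h^{1-d})$ points $z_i$ in $\{\zeta=0,\ |u|\le\delta\}$ at pairwise distances at least $2h$.

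Let $\varphi$ be smooth with values in $[0,1]$, equal to 1 on $\{|z|\le1/2\}$, and supported in $\{|z|<1\}$. Let $\chi$ be smooth and compactly supported on $\mathbb R^{d-1}$, and equal to 1 on $[-\Lambda,\Lambda]^{d-1}$. Take $g$ from Lemma 12 with $t=\kappa(h/4)^a$. Define
$$f_\tau(z)=\chi(u)g(\zeta)+F_\tau(z),\qquad F_\tau(z)=\sum_i\tau_i\,\varphi\big((z-z_i)/h\big).$$
The bumps have disjoint supports, so $|F_\tau|\le1$.

We first check the sign condition. Suppose $\tau_i=1$ and $z\in B(z_i+v)$, so that $0\le\zeta\le\Lambda$. If $\zeta\ge t$, then $f_\tau(z)\ge2-1$. If $\zeta<t$, then $\zeta\le h/4$, and Lemma 10 bounds the horizontal distance from $z$ to $z_i$ by $h/4$. Thus $F_\tau(z)=1$, and again $f_\tau(z)\ge1$. The case $\tau_i=-1$ is symmetric.

Next we bound the norm. For each integer $j\ge0$, disjointness of the supports gives $\|F_\tau\|_{H^j}\le C_j\sqrt m\,h^{d/2-j}$. Hölder's inequality on the Fourier side, between $j=0$ and $j=\lceil s\rceil$, then gives
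$$\|F_\tau\|_{H^s}\le C\sqrt m\,h^{d/2-s}\le Ch^{-\beta}.$$
Also, $\|\chi\otimes g\|_{H^s}\le C\|\chi\|_{H^s}\|g\|_{H^s}$, since $1+|\xi'|^2+\xi_d^2\le(1+|\xi'|^2)(1+\xi_d^2)$. Using $t\ge cA^at_\sigma$ and the monotonicity of $\omega(t)/\sqrt t$, we obtain
$$\|f_\tau\|_H\le C\big(h^{-\beta}+1/\omega(t)\big)\le C\big(A^{-\beta}+A^{-a/2}\big)\sigma,$$
where $C$ does not depend on $A$. This is at most $\sigma$ for large $A$. Lemma 11 and (1) finish the proof. ∎

### A.4 The Gaussian Kernel

The functions $e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$, over multi-indices $\alpha$, form an orthonormal basis of $H$ (Steinwart et al., 2006). Thus
$$\Big\|e^{-|z|^2/2}\sum_\alpha b_\alpha z^\alpha\Big\|_H^2=\sum_\alpha\alpha!\,b_\alpha^2.\tag{2}$$

We also use three classical facts about polynomials (Timan, 1963).

- **Jackson's theorem.** An $L$-Lipschitz function on $[-1,1]^d$ is uniformly within $CL/N$ of a polynomial of degree at most $N$.
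- **The Markov and Chebyshev inequalities.** Let a univariate polynomial of degree at most $N$ be bounded by $M$ on $[-1,1]$. Then its derivative is bounded by $MN^2$ there, and its absolute value is at most $M(2|x|)^N$ for $|x|\ge1$.
- **Coefficient growth.** A polynomial of degree at most $N$, bounded by $M$ on $[-1,1]^d$, has coefficients at most $C^NM$ in absolute value. This follows by expanding it in products of Chebyshev polynomials.

*Proof of Theorem 6 for the Gaussian kernel.* Let $k$ be a large integer, and set $\varepsilon=k^{-10}$. We work in the stretched coordinates
$$w=(w',w_d)=(u/\Lambda,\ \zeta/\varepsilon),$$
and write $Q=[-1,1]^d$.

**Step 1: choosing the contact points.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and let
$$\Sigma=\{w:\ w_d=T_k(w_1)/4,\ |w'|\le\delta/(2\Lambda)\}.$$
Recall that $T_k(\cos\theta)=\cos k\theta$. Hence every point of the cylinder $\{|w'|\le\delta/(4\Lambda),\ |w_d|\le1/4\}$ can be moved onto $\Sigma$ by changing $w_1$ by at most $2\pi/k$.

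Let $w^1,\dots,w^m$ be a maximal $1/k$-separated subset of $\Sigma$. The balls of radius $(1+2\pi)/k$ about these points cover the cylinder, so $m\ge ck^d$. Let $z_i$ be the point with stretched coordinates $w^i$. Then $|z_i|\le\delta/2+\varepsilon/4\le\delta$.

**Step 2: defining the polynomial.** Fix $\tau$. The function
$$\sum_i\tau_i\max\{0,\,1-2k|w-w^i|\}$$
is $2k$-Lipschitz and bounded by 1. By Jackson's theorem, there are an odd integer $N\in[k,Ck]$ and a polynomial $g$ of degree at most $N$ such that $|g|\le2$ on $Q$ and $\tau_ig(w^i)\ge1/2$ for all $i$.

Set $\eta=1/(2N^2)$, and define
$$P(w)=w_d-\tfrac14T_k(w_1)+\eta g(w)+(2w_d)^N.$$
Markov's inequality gives $\eta|\partial_jg|\le1$ on $Q$. Therefore, on $Q$, the polynomial $P$ is nondecreasing in $w_d$ and $Ck^2$-Lipschitz in $w'$. Moreover, for large $k$,
$$\tau_iP(w^i)\ge\eta/2-2^{-N}\ge\eta/4.$$

**Step 3: checking the sign condition.** Suppose $\tau_i=1$. Let $z\in B(z_i+v)$ have stretched coordinates $w$. Then $w'\in[-1,1]^{d-1}$ and $w_d\ge w_d^i$.

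If $w_d\le1$, then $z$ is at height at most $2\varepsilon$ above $z_i$. Lemma 10 and $a\le2$ give $|w'-(w^i)'|\le C\sqrt\varepsilon$. Moving from $w^i$ first vertically and then horizontally, we get
$$P(w)\ge\eta/4-Ck^2\sqrt\varepsilon=\eta/4-Ck^{-3}\ge\eta/8.$$

If $w_d>1$, then Chebyshev's inequality in the last variable gives $|g(w)|\le2(2w_d)^N$. Since $2\eta\le1$, we get $P(w)\ge3/4$.

As $N$ is odd, the case $\tau_i=-1$ is symmetric. Thus $\tau_iP\ge\eta/8$ on $B(z_i+\tau_iv)$ for every $i$.

**Step 4: bounding the norm.** Define
$$f_\tau(z)=8\eta^{-1}e^{d\Lambda^2/2}\,e^{-|z|^2/2}\,P(u/\Lambda,\zeta/\varepsilon).$$
By Step 3, it satisfies the sign condition of Lemma 11.

The polynomial $P$ has degree at most $N$ and is bounded by $2^N+3$ on $Q$. As a polynomial in $z$, it therefore has at most $(N+1)^d$ coefficients, each at most $(C/\varepsilon)^N$ in absolute value. Since $\alpha!\le N^N$ for these terms, (2) gives $\|f_\tau\|_H\le k^{Ck}$.

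This is at most $\sigma$ when $k=\lfloor c\log\sigma/\log\log\sigma\rfloor$ for a small constant $c$. Lemma 11 with $m=\Omega(k^d)$ finishes the proof. ∎

## B Proofs for Algorithm 1

Throughout Appendices B and C, we fix $\mathcal D\in\mathcal F_{\rho,\sigma}$ and functions $f_0,f$ as in Definition 3. Balls around support points with opposite labels are disjoint, because $f$ has opposite signs on them.

For a cube $Q$, let $E_g(Q)$ be the squared $H^s$ seminorm of $g$ on $Q$. For integer $s$, this is $\sum_{|\alpha|=s}\int_Q|\partial^\alpha g|^2$. Otherwise it is
$$\sum_{|\alpha|=\lfloor s\rfloor}\int_Q\int_Q\frac{|\partial^\alpha g(x)-\partial^\alpha g(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx'.$$
Over any family of disjoint cubes, $\sum_QE_g(Q)\le C\|g\|_{H^s}^2$.

We use the following estimate (Birman and Solomyak, 1967; Dupont and Scott, 1980). If $s>d/2$ and $Q$ has side $\ell$, then some polynomial $P$ of degree less than $\lceil s\rceil$ satisfies
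$$\sup_Q|g-P|^2\le C\ell^{2s-d}E_g(Q).\tag{3}$$

### B.1 The Geometry of the Training Balls

**Lemma 13.** The support of $\mathcal D$ is covered by $O(1)$ unit cubes.

*Proof.* For a unit cube $Q$, the Sobolev embedding gives $\sup_Q|f_0|^2\le C(\int_Qf_0^2+E_{f_0}(Q))$. The sum of the right side over a unit grid is at most $C\rho^2$. The left side is at least 1 whenever $Q$ meets the support. The argument also covers the Gaussian kernel, whose space embeds continuously in every $H^s$. ∎

Fix $b>0$ such that the Euclidean ball of radius $4b$ lies in $B(0)$. For $q\ne0$, let $\Pi_q$ be the orthogonal projection onto $q^\perp$.

**Lemma 14.** Let $(x_i,z_i)_{i\in I}$ be a finite family in which each $x_i$ is a support point, $z_i\in B(x_i)$, and $z_j\notin\operatorname{int}B(x_i)$ for $j\ne i$. Then $I$ splits into $O(1)$ classes. Each class has a vector $q$ with $b/2\le|q|\le C$ such that, for all $i,j$ in the class:

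1. $\|z_i+q+w-x_i\|_p\le r/2$ for all $|w|\le b$.
2. $|z_i-z_j|\le b/2$ and $|\Pi_q(z_i-z_j)|\ge c|z_i-z_j|$.

Consequently, for $h\le1$, we have $|I|=O(h^{1-d})$ if the $z_i$ are $h$-separated, or if they lie in distinct cubes of a grid of side $h$.

*Proof.* By Lemma 13, we can split $I$ into $O(1)$ classes in which both $\{z_i\}$ and $\{x_i-z_i\}$ have diameter at most $b/2$. In each class, obtain $q$ by moving one vector $x_i-z_i$ a distance $b/2$ away from the origin. Then $|q-(x_i-z_i)|\le b$ throughout the class, which gives part 1.

For part 2, write $z_j-z_i=\theta q+w$ with $w\perp q$. After exchanging $i$ and $j$ if necessary, $0\le\theta\le1$. Suppose $\theta>0$ and $|w|\le\theta b$. Then
$$z_j=(1-\theta)z_i+\theta(z_i+q+w/\theta)$$
lies in the interior of $B(x_i)$ by part 1, a contradiction. Hence $|w|\ge\theta b$, and $|z_i-z_j|\le(1+|q|/b)|w|$.

If the $z_i$ are $h$-separated, then their projections within a class are $ch$-separated in a bounded subset of $\mathbb R^{d-1}$. There are $O(h^{1-d})$ such points. Finally, points in distinct grid cubes split into $2^d$ families that are $h$-separated, according to the parities of the cube coordinates. ∎

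### B.2 The First Stage

Call an example $(x,y)$ **covered** if every grid cube meeting $B(x)$ belongs to $\mathcal Q_y$.

**Lemma 15.** The set $W$ consists of $O(h^{1-d})$ cubes. Moreover, the probability over $S_1$ and a fresh example that the example is not covered is $O(h^{1-d}/|S_1|)$.

*Proof.* Let $U$ be the union of the positive balls of $S_1$. Each cube of $W$ meets both $U$ and its complement, so it contains a boundary point of $U$. That point lies in some positive ball and in the interior of none. Applying Lemma 14 to one such point per cube proves the first claim.

For the second, draw $|S_1|+1$ examples. Suppose example $i$ is not covered by the others. Then some $z_i\in B(x_i)$ lies in a cube that meets no other ball with the same label. For each label, these points lie in distinct cubes and satisfy the hypotheses of Lemma 14. There are therefore $O(h^{1-d})$ such indices. The claim follows by exchangeability. ∎

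### B.3 The Second Stage

**Lemma 16.** There is an integer $D$ with the following property, where $D=O(\sigma^{(d-1)/\beta})$ for a Sobolev kernel and $D=O((\log\sigma/\log\log\sigma)^d)$ for the Gaussian kernel.

For each $W$ as in Lemma 15, there is a family $\mathcal V(W)$ of at most $2^D$ linear spaces, each of dimension at most $D$. Every $f$ with $\|f\|_H\le\sigma$ is within $1/2$, uniformly on $W$, of an element of one of these spaces.

*Proof.* **Sobolev kernels.** Start with the cubes of $W$. Split a cube into $2^d$ equal subcubes whenever the right side of (3), applied to $f$, exceeds $1/4$, and repeat.

The cubes at depth $j$ are disjoint, so at most $C\sigma^2(2^{-j}h)^{2s-d}$ of them are split. Since $2s>d$ and $\sigma^2=h^{1-2s}$, the total number of splits is at most
$$C\sigma^2h^{2s-d}=Ch^{1-d}.$$
The resulting forest of cubes has $O(h^{1-d})$ nodes. On each leaf, $f$ is within $1/2$ of a polynomial of degree less than $\lceil s\rceil$.

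Let $\mathcal V(W)$ contain the space of such piecewise polynomials for every forest within this size bound. Given its roots, a forest is specified by one bit per node. Thus $D=O(h^{1-d})$ suffices.

**The Gaussian kernel.** Here $W$ has $O(1)$ unit cubes. The norm of $H$ is translation invariant, so consider a cube centered at the origin. Truncate the expansion (2) of $f$ to degrees below $k$. By Cauchy–Schwarz, the error on the cube is at most
$$\sigma\Big(e^{-|z|^2}\sum_{j\ge k}\frac{|z|^{2j}}{j!}\Big)^{1/2}\le\sigma\sqrt{d^k/k!}\,.$$
This is at most $1/2$ for some $k=O(\log\sigma/\log\log\sigma)$. Truncating separately on each cube gives a single space of dimension $O(k^d)$. ∎

If $g$ approximates $f$ as in Lemma 16, then $2g$ satisfies all the constraints in line 4 of Algorithm 1. So the algorithm is well defined.

*Proof of Theorem 7.* The bound is trivial if $n<8D$. Otherwise, give each of $S_1$ and $S_2$ exactly $2D\lfloor n/(4D)\rfloor\ge n/4$ examples.

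Say that $g$ **violates** $(x,y)$ if $yg(z)<1$ for some $z\in B(x)\cap W$. The output is robustly correct on every covered example that $g_V$ does not violate. By Lemma 15, it remains to bound the expected violation probability of $g_V$ by $O(D/n)$. We condition on $S_1$, which fixes $W$ and $\mathcal V(W)$.

Each example of $S_2$ defines a closed convex subset of $V$. These sets have a common point, but they have no common point in the open ball of radius $\|g_V\|$. By Helly's theorem, at most $D$ of them already have no common point in that ball. The minimum norm point is unique, so every subsample containing the corresponding examples has the same solution $g_V$.

Divide $S_2$ into $2D$ equal blocks. Then $g_V$ is the solution for some $D$ of the blocks, and it violates no example in the other $D$ blocks.

Now fix a space and a choice of $D$ blocks. Their solution, when it exists, is independent of the remaining examples, of which there are at least $n/8$. The probability that it has violation probability above $\epsilon$, yet violates none of those examples, is at most $e^{-\epsilon n/8}$. A union bound over spaces and blocks gives
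$$\Pr[g_V\text{ has violation probability above }\epsilon]\le2^D4^De^{-\epsilon n/8}.$$
Integrating the minimum of this bound and 1 over $\epsilon$ gives $O(D/n)$. ∎

## C Details for Nearest Neighbors

We assume $a>1$ and $\beta<a$. Draw $n+1$ examples. Call $i$ an **error** if the nearest neighbor rule trained on the other examples mislabels some point of $B(x_i)$. By exchangeability, it suffices to show that there are always $O(\Phi(\sigma))$ errors. We count the errors with positive label; the argument for negative labels is the same.

For such an error $i$, there are $z_i\in B(x_i)$ and a negative sample point $x_i'$ that is at least as close to $z_i$ as every other positive sample point. Define the convex functions
$$\phi_i(z)=\|z-x_i\|_p-r,\qquad\phi_i'(z)=\|z-x_i'\|_p-r,$$
and let $t_i=\phi_i'(z_i)$. Points with opposite labels are more than $2r$ apart. Hence, for all positive errors $i,j$,
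$$\phi_j+\phi_i'>0\ \text{ everywhere},\qquad\phi_i(z_i)\le0,\qquad\phi_j(z_i)\ge t_i>0\ \text{ if }j\ne i.\tag{4}$$
In particular, Lemma 14 applies to the pairs $(x_i,z_i)$.

Let $t_0$ be a sufficiently small constant. By (4), $\|z_i-z_j\|_p\ge t_i$ for $j\ne i$. So Lemma 14 shows that only $O(1)$ errors have $t_i>t_0$.

For $t\in\{t_0/2,t_0/4,\dots\}$, let $I_t=\{i:t<t_i\le2t\}$. In this appendix we write $h=t^{1/a}$. We first improve the separation of the points $z_i$ from $t$ to $h$.

**Lemma 17.** There is a constant $C_1\ge1$ such that:

1. For $i\in I_t$, we have $\phi_i+\phi_i'\le C_1t$ on $\{z:|z-z_i|\le4h\}$.
2. For distinct $i,j\in I_t$, we have $|z_i-z_j|\ge h/C_1$.

*Proof.* The $\ell_p$ norm has modulus of smoothness of power type $\min(p,2)$ (Lindenstrauss, 1963). In particular,
$$\|x+u\|_p+\|x-u\|_p\le2\|x\|_p+C|u|^a\qquad\text{whenever }\|x\|_p\ge r/2.$$
By (4), both $z_i-x_i$ and $z_i-x_i'$ have $\ell_p$ norm at least $r-2t\ge r/2$. The function $\psi=\phi_i+\phi_i'$ is positive, and $\psi(z_i)\le2t$. Therefore
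$$\psi(z_i+u)\le2\psi(z_i)-\psi(z_i-u)+C|u|^a\le4t+C|u|^a,$$
which gives part 1.

For part 2, we may assume $|z_i-z_j|\le h$. On the ball $\{|z-z_i|\le3h\}$, part 1 holds for both $i$ and $j$. Adding the two bounds and regrouping gives
$$(\phi_j+\phi_i')+(\phi_i+\phi_j')\le2C_1t.$$
Both summands are positive by (4). Thus $\phi_j+\phi_i'$ and $\phi_i+\phi_i'$ are convex functions with values in $[0,2C_1t]$ on this ball. Each is therefore $(C_1t/h)$-Lipschitz on $\{|z-z_i|\le h\}$.

Their difference $\phi_j-\phi_i$ exceeds $t$ at $z_i$ and is below $-t$ at $z_j$. Hence $2t\le2C_1t|z_i-z_j|/h$. ∎

We now charge each error to the Sobolev norm of $f$.

**Lemma 18.** $|I_t|\le C\,t^{-(d-1)/a}\min\{1,\sigma^2\omega(t)^2\}$.

*Proof.* The bound $|I_t|\le Ch^{1-d}$ follows from Lemmas 14 and 17. For the other bound, it suffices to consider the indices of $I_t$ in one class of Lemma 14. Let $q$ be the vector of that class, and let $\hat q=q/|q|$.

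By Lemmas 14 and 17, the discs in $q^\perp$ of radius $c_1h$ about the points $\Pi_qz_i$ are disjoint, for any sufficiently small constant $c_1\le1$.

Fix an index $i$ and a vector $w\perp q$ with $|w|\le c_1h$. We claim that the line $z_i+w+\mathbb R\hat q$ contains a point of $B(x_i)$ and a point of $B(x_i')$ at distance at most $Ct$. To see this, consider the convex function
$$\ell(\lambda)=\phi_i(z_i+w+\lambda\hat q).$$
By (4), $|\phi_i(z_i)|\le2t$, so $|\ell(0)|\le2t+Cc_1h$. For small $t_0$, we also have $|w|\le b$, $3h<|q|$, and $\ell\ge-r/4$ on $[-3h,3h]$. Part 1 of Lemma 14 gives $\ell(|q|)\le-r/2$. By convexity, every slope of $\ell$ on $[-3h,3h]$ is at most $-r/(8|q|)\le-c_2$, where $c_2>0$ does not depend on $c_1$ or $t_0$.

Since $a>1$, the ratio $t/h$ tends to zero with $t$. We can therefore choose $c_1$ and $t_0$ small enough that
$$|\ell(0)|+C_1t\le3c_2h.$$
Then $\ell$ takes the values $0$ and $C_1t$ at two points of $[-3h,3h]$ that are at most $C_1t/c_2$ apart. The first gives a point of $B(x_i)$. The second gives a point within $4h$ of $z_i$, where part 1 of Lemma 17 implies $\phi_i'\le0$. That point lies in $B(x_i')$, which proves the claim.

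The function $f$ differs by at least 2 between these two points. By part 1 of Lemma 12 and $\omega(Ct)\le C\omega(t)$, its restriction to the line has $H^s(\mathbb R)$ norm at least $c/\omega(t)$. On the other hand, Plancherel's theorem gives
$$\int_{q^\perp}\big\|\lambda\mapsto f(x+\lambda\hat q)\big\|_{H^s(\mathbb R)}^2\,dx\le C\|f\|_{H^s}^2\le C\sigma^2.$$
Each of the disjoint discs contributes at least $ch^{d-1}/\omega(t)^2$ to this integral. So their number is at most $Ch^{1-d}\sigma^2\omega(t)^2$. ∎

*Proof of Theorem 8.* Recall that $\sigma=1/\omega(t_\sigma)$. By Lemma 18, the number of errors is at most
$$C+C\sum_{t\in\{t_0/2,\,t_0/4,\dots\}}t^{-(d-1)/a}\min\Big\{1,\frac{\omega(t)^2}{\omega(t_\sigma)^2}\Big\}.$$
The terms with $t\ge t_\sigma$ form a geometric sum of size $O(t_\sigma^{-(d-1)/a})$.

For the other terms, the assumptions $a>1$ and $\beta<a$ give
$$2a\min\{\beta,1\}>2\beta>d-1.$$
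Choose $\theta$ with $(d-1)/(2a)<\theta<\min\{\beta,1\}$. For $t\le t_\sigma$, we have $\omega(t)/\omega(t_\sigma)\le C(t/t_\sigma)^\theta$. Thus these terms also sum to $O(t_\sigma^{-(d-1)/a})$.

By (1) and the remark following it, $t_\sigma^{-(d-1)/a}=\Theta(\Phi(\sigma))$ in this range of parameters. Dividing the number of errors by $n+1$ completes the proof. ∎
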